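# Uniform Forward-Backward Consistency Forces Projective Koopman Invariance for Continuous Separating Dictionaries in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency index of Haseli and Cortés measures the worst relative error of Extended Dynamic Mode Decomposition (EDMD) on the span of a dictionary. It does not depend on the basis, but it does depend on the data. We determine its supremum over all data drawn from a region, for any real dictionary that is linearly independent there before and after composition with the dynamics. The answer is a closed form in ratios of interpolation determinants.

We then prove a rigidity theorem. Suppose that the region is a connected manifold of dimension at least two, that the dynamics and dictionary are continuous, and that the dictionary is separating (for instance, it contains the constant and the state). Then the supremum takes its largest possible value, one, unless the Koopman image of the span is the span multiplied by a single positive function. Scalar systems behave differently. For monomials and a continuous, strictly monotone map, the supremum is an explicit function of the distortion of the map.

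## I. Introduction

The Koopman operator represents a nonlinear system by a linear map on functions, and EDMD fits a matrix to this map on the span of a finite dictionary. Such spans are rarely invariant, so one settles for dictionaries that are nearly invariant and certifies them on data. The model is then used on other states, because initial conditions change or a controller moves the system. Can near-invariance be a property of the dictionary and the dynamics alone, valid whichever states are sampled? We study this question with the consistency index as the measure of near-invariance.

*Literature Review:* EDMD [2] approximates the Koopman operator [1] by least squares. Haseli and Cortés [3] observed that its residual error can be made arbitrarily small by a change of basis, and introduced the consistency index to remove this dependence. The index has since been extended to general inner products [4] and to control systems [5]. The underlying principal angles are used for subspace pruning in [6] and for a posteriori error bounds in [7]; see also the survey [8]. Each of these certificates refers to one data set, measure, or inner product. The uniform bounds for kernel EDMD in [9] compare the error with a native-space norm, rather than with the values being predicted. To our knowledge, the worst case of the index over data has not been studied.

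Several classical ideas enter our proofs. For one target function, the link between weighted least squares and uniform approximation underlies Lawson's algorithm [10], and the use of Helly's theorem in uniform approximation is in [11]. Our extremal weights are those of the Kantorovich inequality [12, Sec. 7.4]. Sign conditions on maximal minors that keep a weighted matrix product nonsingular for all weights appear in [13]. The Mairhuber–Curtis theorem [14], [15] shows that, in two or more dimensions, interpolation from a space of at least two independent continuous functions must fail on some sets of points. We also use a local form of the fundamental theorem of projective geometry, see e.g. [16].

*Statement of Contributions:* We work with real dictionaries under a linear independence assumption. We first express the worst-case index through determinant ratios, and identify its square root with the best pointwise relative error (Theorem IV.2).

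Our main result concerns continuous dynamics and continuous separating dictionaries on connected manifolds of dimension at least two. There, the worst-case index equals one unless the dictionary is invariant up to a scalar factor (Theorem V.3). The proof rests on a complement to the Mairhuber–Curtis theorem: in this setting, the sets on which interpolation fails determine the function space up to a weight (Theorem V.5). No smoothness is needed, so piecewise linear dictionaries are covered.

One consequence is a zero–one law for polynomial systems with polynomial dictionaries containing the affine functions. Finally, we show that rigidity fails on intervals and compute the exact value for monomials.

*Notation:* We write $A^\dagger$ for the pseudo-inverse, $\operatorname{sprad}$ for the spectral radius, and $1_E$ for the indicator of a set $E$. The restriction of a function space $\mathcal U$ to $E$ is $\mathcal U|_E$. A nonzero $v\in\mathbb R^3$ defines the point $[v]$ of the projective plane $\mathbb{RP}^2$.

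## II. Preliminaries

We recall the consistency index and fix some terms from interpolation.

*Koopman Operator and EDMD.* Consider the system $x^+=T(x)$ on $\mathcal M\subseteq\mathbb R^n$, with Koopman operator $\mathcal Kf=f\circ T$. Given a dictionary $D:\mathcal M\to\mathbb R^{1\times N_d}$, define the real vector spaces
$$\mathcal S=\operatorname{span}(D),\qquad \mathcal S'=\operatorname{span}(D\circ T).$$
A data set $X$ is a finite list of states $x_1,\dots,x_N$, with repetitions allowed, and $Y=T(X)$ is the list of their successors. The matrices $D(X)$ and $D(Y)$ have rows $D(x_i)$ and $D(T(x_i))$. We call $X$ *admissible* if both have full column rank.

*Consistency Index.* For admissible $X$, let $K_F=D(X)^\dagger D(Y)$ and $K_B=D(Y)^\dagger D(X)$. The consistency index is
$$\mathcal I_C(D,X)=\operatorname{sprad}(I-K_FK_B)\in[0,1].$$
With $\|f\|_X^2=\sum_i f(x_i)^2$, the two theorems of [3, Sec. V] state that
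$$\sqrt{\mathcal I_C}=\max_{g\in\mathcal S',\ \|g\|_X\ne0}\ \min_{f\in\mathcal S}\frac{\|g-f\|_X}{\|g\|_X},\tag{1}$$
$$\sqrt{\mathcal I_C}=\big\|D(Y)D(Y)^\dagger-D(X)D(X)^\dagger\big\|_2.\tag{2}$$
The minimizer in (1) is the EDMD prediction. Real coefficients suffice because the matrices are real. By (2), the index is symmetric in $\mathcal S$ and $\mathcal S'$.

Repeating states amounts to placing integer weights in $\|\cdot\|_X$. The index is continuous in positive weights and is unchanged by scaling them all. We may therefore use arbitrary positive weights when computing a supremum over data.

*Unisolvent Sets.* Let $\mathcal U$ be a finite-dimensional space of real functions. A finite set of points is *$\mathcal U$-independent* if any values on it can be interpolated from $\mathcal U$, that is, if its evaluation functionals are linearly independent. An independent set with $\dim\mathcal U$ points is *unisolvent*, and every independent set extends to a unisolvent one.

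Each point of a unisolvent set has a *cardinal function* in $\mathcal U$, equal to one at that point and zero at the others. A *circuit* is a minimal dependent set. Its evaluation functionals satisfy a linear relation in which every coefficient is nonzero.

## III. Motivation and Problem Statement

One might expect a nearly linear system to have a small index on all data when the dictionary is affine. This is false.

**Example III.1** *(An Arbitrarily Weak Nonlinearity Can Give Index One):* For $0<\epsilon<1/4$, consider on $[-1,1]^2$
$$T(p,q)=\big(\tfrac12p+\epsilon p^2,\ \tfrac12q\big),\qquad D=[1,p,q].$$
On any fixed non-collinear data set, $\mathcal I_C\to0$ as $\epsilon\to0$. Now fix $\epsilon$, put $\eta=\epsilon/6$, and take the admissible data
$$(\tfrac12,\tfrac12+\eta),\quad(-\tfrac12,-\tfrac12+\eta),\quad(0,\eta),\quad(0,-\eta).$$
For $f=2(q-p)+\eta$, the values of $\mathcal Kf$ are $\eta(-1,-1,2,0)$. This vector is orthogonal to all three columns of $D(X)$. EDMD therefore predicts zero, and $\mathcal I_C=1$.

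The state $q$ is linear and decoupled, yet it is essential to this failure. Theorem VI.1 will show that the $p$-subsystem with dictionary $[1,p]$ satisfies $\sqrt{\mathcal I_C}\le2\epsilon/(1-2\epsilon)$ on every admissible data set. □

Fix a sampling region $\Omega\subseteq\mathcal M$, which need not be invariant. From now on, $\mathcal S$ and $\mathcal S'$ are spaces of functions on $\Omega$. The following assumption is equivalent to the existence of admissible data, and it holds throughout.

**Assumption III.2** *(Linear Independence):* Both $\mathcal S$ and $\mathcal S'$ have dimension $N_d$. □

**Problem III.3** *(Consistency on All Data):* Define the *worst-case consistency index*
$$\mathcal I^*(D,\Omega)=\sup\{\mathcal I_C(D,X)\mid X\text{ admissible, with states in }\Omega\}.$$
We aim to

(a) compute $\mathcal I^*$ from $D$ and $T$;

(b) characterize the dictionaries that are *uniformly consistent*, meaning that $\mathcal I^*<1$. □

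Uniform consistency is a weak requirement. It asks only that EDMD improve on the zero predictor by a fixed factor on its own training data.

## IV. Worst-Case Consistency in Closed Form

We solve Problem III.3(a) by comparing interpolation before and after one time step. This requires no regularity of $D$, $T$, or $\Omega$.

**Definition IV.1** *(Matched Spaces and Distortion):* The spaces $\mathcal S$ and $\mathcal S'$ are *matched* if they have the same unisolvent sets, and hence the same independent sets. In that case, for unisolvent $Z$, put
$$\rho(Z)=\frac{\det D(T(Z))}{\det D(Z)}.$$
This number depends neither on the ordering of $Z$ nor on the basis $D$. Two unisolvent sets are *neighbors* if they share at least $N_d-1$ points. The *distortion* is
$$\kappa=\sup\{\rho(Z)/\rho(Z')\mid Z,Z'\text{ neighbors}\}\in[1,\infty],$$
provided the spaces are matched and all these ratios are positive. Otherwise we set $\kappa=\infty$. □

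**Theorem IV.2** *(Distortion Determines the Worst-Case Index):* Under Assumption III.2,
$$\sqrt{\mathcal I^*(D,\Omega)}=\frac{\kappa-1}{\kappa+1},$$
where the right side is $1$ if $\kappa=\infty$. This is also the smallest $s\ge0$ for which
$$\forall g\in\mathcal S'\ \ \exists f\in\mathcal S:\quad|g(x)-f(x)|\le s\,|g(x)|\quad\text{for all }x\in\Omega.\tag{3}$$

*Proof.* By (1), every $s$ satisfying (3) is at least $\sqrt{\mathcal I^*}$. Put $s=(\kappa-1)/(\kappa+1)$. It remains to prove that (3) holds for this $s$ and that $\sqrt{\mathcal I^*}\ge s$.

We use one observation in both parts. Suppose the spaces are matched, and let $W=\{x_0,\dots,x_{N_d}\}$ be a set of $N_d+1$ points containing a unisolvent set. Define
$$\sigma_i=(-1)^i\det D(W\setminus\{x_i\}),\qquad\tau_i=(-1)^i\det D(T(W\setminus\{x_i\})).$$
Cofactor expansion gives
$$\mathcal S|_W=\sigma^\perp,\qquad\mathcal S'|_W=\tau^\perp.\tag{4}$$
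The vectors $\sigma$ and $\tau$ have the same support. On that support, $\rho_i:=\tau_i/\sigma_i=\rho(W\setminus\{x_i\})$.

**Upper bound.** If $\kappa=\infty$, take $f=0$. Otherwise fix $g\in\mathcal S'$. Each $x\in\Omega$ imposes a closed convex constraint on $f$ in (3), and the constraints from a unisolvent set define a compact set. If there is no solution, there is therefore a minimal finite set $C$ whose constraints are incompatible.

Let $k=\dim\mathcal S|_C$. Helly's theorem in $\mathcal S|_C$ gives $|C|\le k+1$. If $|C|=k$, we could interpolate $g$ on $C$. Hence $|C|=k+1$. Extending $k$ independent points of $C$ to a unisolvent set produces a set $W\supseteq C$ as above.

The numbers $\rho_i$ have one sign and differ by factors of at most $\kappa$. Thus $c=2/(\max_i\rho_i+\min_i\rho_i)$ satisfies $|c\rho_i-1|\le s$. Put $v_i=c\rho_ig(x_i)$ if $\sigma_i\ne0$, and $v_i=g(x_i)$ otherwise. By (4),
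$$\sum_i\sigma_iv_i=c\sum_i\tau_ig(x_i)=0,$$
so $v=f|_W$ for some $f\in\mathcal S$. This $f$ meets all the constraints on $C$, a contradiction.

**Lower bound, unmatched spaces.** By symmetry, we may assume that some $Z$ is unisolvent for $\mathcal S'$ but not for $\mathcal S$. Choose $g\in\mathcal S'$ with $g|_Z$ nonzero and orthogonal to $\mathcal S|_Z$.

Form admissible data $X$ from $Z$ with weight one and an $\mathcal S$-unisolvent set with weight $t$. Every $f\in\mathcal S$ satisfies $\|g-f\|_X\ge\|g\|_Z$, while $\|g\|_X\to\|g\|_Z$ as $t\to0$. By (1), $\mathcal I^*=1$.

**Lower bound, matched spaces.** Write two distinct neighbors as $W\setminus\{x_0\}$ and $W\setminus\{x_1\}$. (If there are none, then $s=0$.) Give $x_i$ the weight $1/u_i$. The weighted data matrices span hyperplanes with normals $(\sqrt{u_i}\,\sigma_i)$ and $(\sqrt{u_i}\,\tau_i)$. By (2),
$$1-\mathcal I_C=\frac{\big(\sum_iu_i\sigma_i\tau_i\big)^2}{\big(\sum_iu_i\sigma_i^2\big)\big(\sum_iu_i\tau_i^2\big)}.$$
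Take $u_0=|\rho_1|/\sigma_0^2$ and $u_1=|\rho_0|/\sigma_1^2$, and let the other $u_i$ tend to zero.

If $\rho_0\rho_1<0$, the right side tends to zero, so $\mathcal I^*=1$. If $\rho_0\rho_1>0$, it tends to $4\rho_0\rho_1/(\rho_0+\rho_1)^2$, so $\sqrt{\mathcal I_C}\to|\rho_0-\rho_1|/|\rho_0+\rho_1|$. Taking the supremum over neighbors completes the proof. ∎

**Remark IV.3** *(Nature of the Extremal Data):* The proof approaches $\mathcal I^*$ with at most $2N_d$ distinct states. Appending any prescribed data with small relative weight barely changes the index. Hence every data set can be extended to one whose index is close to $\mathcal I^*$. For continuous $D$ and $T$, this persists under small displacements of the states.

On the other hand, (1) shows that reweighting data by factors in $[1,R]$ multiplies the index by at most $R$. Spoiling a very small index thus requires a large change in the data. □

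## V. Uniform Consistency Forces Projective Invariance

We turn to Problem III.3(b), under the following conditions.

**Assumption V.1** *(Continuity, Dimension, and Separation):* The region $\Omega$ is a connected topological manifold of dimension at least two, possibly with boundary. The maps $D$ and $T$ are continuous. The dictionary is *separating*: every point of $\Omega$ has a neighborhood in which $D(x)$ and $D(x')$ are linearly independent whenever $x\ne x'$. □

Separation holds if $\mathcal S$ contains the constant function and the state coordinates. It implies that $D$ has no zero on $\Omega$.

**Definition V.2** *(Projective Invariance):* The dictionary is *projectively invariant* on $\Omega$ if $\mathcal S'=\lambda\mathcal S$ for a continuous function $\lambda:\Omega\to(0,\infty)$. Equivalently,
$$D(T(x))=\lambda(x)\,D(x)K\qquad\text{for all }x\in\Omega,$$
for some invertible matrix $K$. Constant $\lambda$ corresponds to Koopman invariance. □

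**Theorem V.3** *(Rigidity of the Worst-Case Index):* Let Assumptions III.2 and V.1 hold.

(a) If $D$ is not projectively invariant on $\Omega$, then $\mathcal I^*(D,\Omega)=1$.

(b) If $D$ is projectively invariant with factor $\lambda$, then $\kappa=\sup_\Omega\lambda/\inf_\Omega\lambda$.

Thus $D$ is uniformly consistent if and only if it is projectively invariant with $\lambda$ and $1/\lambda$ bounded. In that case
$$\sqrt{\mathcal I^*}=\frac{\sup\lambda-\inf\lambda}{\sup\lambda+\inf\lambda}.$$

**Remark V.4** *(No Approximate Version of the Exception):* Part (a) applies however small the defect of invariance is in any norm. A data-independent bound $\mathcal I_C\le0.99$ already forces an exact functional equation. Separation cannot be dropped: in Example III.1, the dictionary $[1,p]$ is uniformly consistent on the square and is not projectively invariant. □

The main step of the proof does not involve the dynamics.

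**Theorem V.5** *(Unisolvent Sets Determine the Space up to a Weight):* Let $\Omega$ be a connected topological manifold of dimension at least two, possibly with boundary. Let $\mathcal S$ and $\mathcal S'$ be $N_d$-dimensional spaces of continuous real functions on $\Omega$, with $\mathcal S$ spanned by a separating dictionary. If they are matched, then $\mathcal S'=\lambda\mathcal S$ for a continuous $\lambda>0$.

We first compare two cardinal functions at a time. This is where the dimension of $\Omega$ matters.

**Lemma V.6** *(Rigidity of Pairs of Cardinal Functions):* Assume the hypotheses of Theorem V.5, with the spaces matched. Let $\{z_1,\dots,z_{N_d}\}$ be unisolvent, with cardinal functions $\phi_i\in\mathcal S$ and $\psi_i\in\mathcal S'$. Suppose that $\phi_2$ does not vanish identically on any neighborhood of $z_1$. Then there is a constant $c\ne0$ such that
$$\psi_1\phi_2=c\,\phi_1\psi_2\quad\text{on all of }\Omega.$$

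*Proof.* Choose a neighborhood $Q$ of $z_1$ that is homeomorphic to a closed cube, on which $\phi_1\ne0$ and any two distinct points are independent. Put $u_l=\phi_l/\phi_1$. The map $(u_2,\dots,u_{N_d})$ is continuous and injective on $Q$. Since $u_2(z_1)=0$ and $u_2\not\equiv0$, the image $J=u_2(Q)$ is a nondegenerate interval.

For $t$ in the interior of $J$, the compact set $Q_t=\{x\in Q\mid u_2(x)=t\}$ disconnects $Q$. A cube of dimension at least two cannot be disconnected by a compact, totally disconnected set [17, Ch. II and IV]. Hence $Q_t$ has a connected subset with more than one point. Some $u_l$ with $l\ge3$ is nonconstant on this subset, so $u_l(Q_t)$ contains an interval $[\alpha,\beta]$ with rational $\alpha<\beta$.

The countably many closed sets
$$\{t\mid\{t\}\times[\alpha,\beta]\subseteq(u_2,u_l)(Q)\}$$
therefore cover the interior of $J$. By Baire's theorem, one of them contains an interval. After relabeling, $(u_2,u_3)(Q)$ contains a rectangle.

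Let $P=(\phi_1,\phi_2,\phi_3)$ and $P'=(\psi_1,\psi_2,\psi_3)$. The vectors $P(x_1),\dots,P(x_k)$ are linearly independent exactly when $x_1,\dots,x_k,z_4,\dots,z_{N_d}$ are distinct and form an independent set. The same holds for $P'$. Consequently $P$ and $P'$ have the same zeros, and
$$\theta:[P(x)]\mapsto[P'(x)]$$
is a well-defined injection that preserves collinearity and non-collinearity.

Since $Q$ is compact, $[P]:Q\to[P(Q)]$ is a quotient map. Hence $\theta$ is continuous on $[P(Q)]$, which contains a triangle. By Lemma A.1, $\theta$ is a projective transformation on its entire domain.

Taking $x=z_1,z_2,z_3$ shows that $\theta$ fixes the three coordinate points, so its matrix is diagonal. Thus $P'$ is everywhere proportional to $(c_1\phi_1,c_2\phi_2,c_3\phi_3)$ for nonzero constants $c_i$. Take $c=c_1/c_2$. ∎

Continuous cardinal functions may vanish on large sets, so these pairwise identities cannot simply be chained. Instead, we construct $\lambda$ on an increasing sequence of subspaces.

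*Proof (Theorem V.5).* For an independent set $Z$ with $|Z|<N_d$, let $\mathcal S_Z$ and $\mathcal S'_Z$ be the subspaces of functions vanishing on $Z$. Put
$$E_Z=\{x\notin Z\mid Z\cup\{x\}\text{ is independent}\}.$$
The complement of $E_Z$ is the common zero set of $\mathcal S_Z$, and also that of $\mathcal S'_Z$. Hence $E_Z$ is open and nonempty, and we may regard both subspaces as spaces of functions on $E_Z$. Call $Z$ *good* if

(i) $\mathcal S'_Z=\lambda\mathcal S_Z$ for some function $\lambda:E_Z\to\mathbb R\setminus\{0\}$;

(ii) $\mathcal S_Z$ is *indecomposable*: no nonempty proper subset $A\subset E_Z$ satisfies $1_A\mathcal S_Z\subseteq\mathcal S_Z$.

If $|Z|=N_d-1$, each subspace is spanned by one function with no zero on $E_Z$, so $Z$ is good. We show that every nonempty good set yields a good set with one point fewer. It follows that the empty set is good, so $\mathcal S'=\lambda\mathcal S$ on $\Omega$. Locally $\lambda$ is a quotient of continuous functions, so it is continuous. It has one sign because $\Omega$ is connected, and we may take it to be positive.

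**Step 1: Choosing the point to remove.** Let $Z\ne\emptyset$ be good, and write $E=E_Z$. Since $\Omega$ is connected, $E$ has a boundary point $x_0\notin E$. Evaluation at $x_0$ is a nonzero combination of evaluations on $Z$. We can therefore exchange a point of $Z$ for $x_0$ without changing $E$, $\mathcal S_Z$, or $\mathcal S'_Z$. Assume this has been done, and put $Z'=Z\setminus\{x_0\}$.

Choose $f_0\in\mathcal S_{Z'}$ and $g_0\in\mathcal S'_{Z'}$ with $f_0(x_0)=g_0(x_0)=1$, and put $h=g_0/\lambda$ on $E$. Take points $p_k\in E$ with $p_k\to x_0$ and
$$h(p_k)\to c\in[-\infty,\infty].$$
The subspaces $\{f\in\mathcal S_Z\mid f(p_k)=0\text{ for all }k\ge j\}$ increase with $j$, so they stabilize. After dropping finitely many points, every $f\in\mathcal S_Z$ satisfies
$$f(p_1)\ne0\ \Longrightarrow\ f(p_k)\ne0\text{ for infinitely many }k.\tag{5}$$

**Step 2: The limit $c$ is finite and nonzero, and $h-cf_0\in\mathcal S_Z$ on $E$.** Let $B\subseteq E$ be any $\mathcal S_Z$-unisolvent set containing $p_1$. Then $Z\cup B$ is unisolvent for $\mathcal S$ and $\mathcal S'$. Label its points so that $z_1=x_0$ and $z_2=p_1$. By (5), Lemma V.6 applies.

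Property (i) gives $\psi_2=\lambda\phi_2/\lambda(p_1)$ on $E$. The lemma therefore provides $c_B\ne0$ with $\psi_1=c_B\lambda\phi_1$ wherever $\phi_2\ne0$. This identity also holds on $B$, where both sides vanish. Since $f_0-\phi_1\in\mathcal S_Z$ and $g_0-\psi_1\in\lambda\mathcal S_Z$, there is $v_B\in\mathcal S_Z$ such that
$$h-c_Bf_0=v_B\quad\text{on }B\cup\{\phi_2\ne0\}.\tag{6}$$

Evaluate (6) along the infinitely many $p_k$ with $\phi_2(p_k)\ne0$. As $f_0(p_k)\to1$ and $v_B(p_k)\to0$, we obtain $c_B=c$. Thus $c$ is finite and nonzero, and the same constant serves for every $B$.

Now let $C\subseteq E$ be a circuit of $\mathcal S_Z$ containing $p_1$. It contains another point $y$, because $\mathcal S_Z$ has no common zero on $E$. Extend $C\setminus\{y\}$ to a set $B$ as above. Applying the linear relation on $C$ to $\phi_2$ shows that $\phi_2(y)\ne0$. Hence (6) holds on all of $C$.

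We have shown that $h-cf_0$ agrees with an element of $\mathcal S_Z$ on each circuit through $p_1$. By (ii) and Lemma A.2(b), it agrees with a single $v\in\mathcal S_Z$ on all of $E$.

**Step 3: The set $Z'$ is good.** Put $f_1=cf_0+v$. Then $f_1(x_0)\ne0$ and $g_0=\lambda f_1$ on $E$. Moreover,
$$\mathcal S_{Z'}=\mathcal S_Z\oplus\mathbb Rf_1,\qquad\mathcal S'_{Z'}=\mathcal S'_Z\oplus\mathbb Rg_0.$$
On $E_{Z'}\setminus E$, both $\mathcal S_Z$ and $\mathcal S'_Z$ vanish, so $f_1$ and $g_0$ have no zeros there. Extending $\lambda$ by $g_0/f_1$ gives (i) for $Z'$.

For (ii), suppose that $A\subseteq E_{Z'}$ satisfies $1_A\mathcal S_{Z'}\subseteq\mathcal S_{Z'}$. Multiplication by $1_A$ preserves vanishing at $x_0$, so $1_A\mathcal S_Z\subseteq\mathcal S_Z$. By (ii) for $Z$, and after replacing $A$ by its complement if necessary, we have $A\cap E=\emptyset$.

The function $1_Af_1$ lies in $\mathcal S_{Z'}$, so it is continuous. It vanishes on $E$, and hence at $x_0$. It therefore belongs to $\mathcal S_Z$ and vanishes outside $E$ as well. Since $f_1$ has no zero on $A$, the set $A$ is empty. ∎

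We can now prove the main result.

*Proof (Theorem V.3).* (a) If $\mathcal I^*<1$, Theorem IV.2 shows that the spaces are matched. Theorem V.5 then gives projective invariance.

(b) The spaces are matched, and $\rho(Z)=\det K\prod_{z\in Z}\lambda(z)$. Every ratio in Definition IV.1 thus has the form $\lambda(x)/\lambda(x')$. It remains to show that every pair $x\ne x'$ occurs.

If $1_A\mathcal S\subseteq\mathcal S$, then $1_A$ is continuous, because $D$ is continuous and has no zero. As $\Omega$ is connected, $\mathcal S$ is indecomposable. By Lemma A.2(a), some circuit $C$ contains both $x$ and $x'$. Extend $C\setminus\{x'\}$ to a unisolvent set. Replacing $x$ by $x'$ gives a unisolvent neighbor, as required. ∎

**Corollary V.7** *(Dictionaries Containing the Affine Functions):* Let $\Omega\subseteq\mathbb R^n$ be open and connected, with $n\ge2$. Let $D$ and $T$ be continuous and satisfy Assumption III.2, and let $\mathcal S$ contain the constant function and the state coordinates.

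(a) If $D$ and $T$ are polynomial, then $\mathcal I^*=0$ when $\mathcal S'=\mathcal S$, and $\mathcal I^*=1$ otherwise.

(b) If $\mathcal S$ consists of all polynomials of degree at most $m\ge1$, then $\mathcal I^*=1$ unless $T=a/b$ on $\Omega$, with $a$ an affine map and $b$ a scalar affine function without zeros on $\Omega$. In that case $\kappa=(\sup_\Omega|b|/\inf_\Omega|b|)^m$.

(c) If $D$ and $D\circ T$ are real analytic on $\Omega$ and $D$ is not projectively invariant there, then $\mathcal I^*(D,B)=1$ for every open ball $B\subseteq\Omega$.

(d) If $T(\Omega)\subseteq\Omega$ and $\mathcal I^*<1$, there is a nonzero $w\in\mathcal S$ with $w\ge0$ such that $\{w>0\}$ is forward invariant and $D/w$ spans an exactly Koopman-invariant space on it.

*Proof.* Both spaces contain the constants. Hence $\mathcal S'=\lambda\mathcal S$ implies
$$\lambda\in\mathcal S',\qquad1/\lambda\in\mathcal S.\tag{7}$$

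(a) If $\mathcal I^*<1$, then (7) makes both $\lambda$ and $1/\lambda$ polynomials. So $\lambda$ is constant.

(b) Suppose that $\mathcal S'=\lambda\mathcal S$, and put $q=1/\lambda$. Both $q$ and $qT_i$ are polynomials. We can thus write $T_i=a_i/b$ with polynomials satisfying $\gcd(a_1,\dots,a_n,b)=1$. Each $qa_i^m/b^m$ lies in $\mathcal S$, so $b^m$ divides $q$.

The polynomial $q/b^m$ divides every element of $q\mathcal S'=\mathcal S$, and is therefore constant. It follows that $a_i^m,b^m\in\mathcal S$, so $a$ and $b$ are affine. Also, $b$ has no zero on $\Omega$ because $q$ has none. Conversely, such a map gives $\mathcal S'\subseteq|b|^{-m}\mathcal S$, with equality by Assumption III.2.

(c) Assumption III.2 holds on $B$ by analyticity. If $\mathcal I^*(D,B)<1$, then $D\circ T=\lambda DK$ on $B$. By (7), $\lambda$ extends analytically to $\Omega$, and so does the identity. Since $D\circ T$ has no zero, $\lambda$ remains positive. This contradicts the hypothesis.

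(d) The invertible map $f\mapsto\mathcal Kf/\lambda$ on $\mathcal S$ preserves the cone of nonnegative functions, which is closed, pointed, and nonzero. Brouwer's theorem, applied to a compact base of this cone, gives an eigenvector $w$ in the cone with eigenvalue $c>0$. Then $w\circ T=c\lambda w$. Hence $\{w>0\}$ is forward invariant, and $(D/w)\circ T=(D/w)K/c$ on it. ∎

## VI. Scalar Systems Are Not Rigid

On an interval, many different spaces have the same unisolvent sets. Uniform consistency can then hold without projective invariance. We write $T[x,z]=(T(x)-T(z))/(x-z)$.

**Theorem VI.1** *(Worst-Case Index on Intervals):*

(a) Let $T$ be continuous and nonconstant on an interval $\Omega$, and let $D=[1,x,\dots,x^m]$ with $m\ge1$. If $T$ is not injective on $\Omega$, then $\mathcal I^*=1$. Otherwise,
$$\sqrt{\mathcal I^*}=\frac{\kappa_T^m-1}{\kappa_T^m+1},\qquad\kappa_T=\sup_{\substack{x,x',z\in\Omega\\z\ne x,\ z\ne x'}}\frac{T[x,z]}{T[x',z]},$$
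with value $1$ if $\kappa_T=\infty$.

(b) Let $D$ be any dictionary such that $D$ and $D\circ T$ are of class $C^{N_d-1}$ near $x_0\in\mathbb R$ and have nonzero Wronskians at $x_0$. Then $\mathcal I^*(D,[x_0-r,x_0+r])\to0$ as $r\to0$.

*Proof.* (a) Any $m+1$ distinct points are unisolvent for $\mathcal S$. They are unisolvent for $\mathcal S'$ exactly when their images are distinct. Thus the spaces are matched if and only if $T$ is injective, in which case $T$ is strictly monotone. Vandermonde's formula then gives
$$\frac{\rho(\{x,z_1,\dots,z_m\})}{\rho(\{x',z_1,\dots,z_m\})}=\prod_{j=1}^m\frac{T[x,z_j]}{T[x',z_j]}.$$
This product is positive and at most $\kappa_T^m$. Letting the $z_j$ cluster at an arbitrary $z\ne x,x'$ shows that $\kappa=\kappa_T^m$. Apply Theorem IV.2.

(b) Dividing $\det D(Z)$ by the Vandermonde determinant of $Z$ gives a determinant of divided differences. As all points of $Z$ tend to $x_0$, this converges to the Wronskian divided by $\prod_{j<N_d}j!$. The same holds for $D\circ T$. The spaces are therefore matched for small $r$, and $\rho$ converges uniformly to a nonzero constant. Hence $\kappa\to1$. ∎

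For the $p$-subsystem of Example III.1, $\kappa_T=1/(1-4\epsilon)$, which gives the bound stated there. Part (b) contrasts with Corollary V.7(c), where shrinking the region does not help at all.

**Example VI.2** *(The Example of Haseli and Cortés):* The motivating example of [3] has $T(x)=x/2$ and $\mathcal S=\operatorname{span}\{x,x^3-x^2\}$. In this basis,
$$\det D(Z)=z_1z_2(z_2-z_1)(u-1),\qquad\rho(Z)=\frac{2-u}{16(1-u)},\qquad u=z_1+z_2.$$
On $[-r,r]$ with $r<1/2$, the spaces are matched and $\log\rho$ is increasing and convex in $u$. Neighbors change $u$ by at most $2r$, so the largest ratio is approached by comparing $u=2r$ with $u=0$. Thus $\kappa=(1-r)/(1-2r)$ and
$$\sqrt{\mathcal I^*(D,[-r,r])}=\frac r{2-3r}.$$
By monotonicity in the region, $\mathcal I^*=1$ for all $r\ge1/2$. This includes the interval $[-2,2]$ used in [3]. □

## VII. Conclusions

We have computed the supremum of the consistency index over all data in a region, for real dictionaries that admit full-rank data. For continuous dynamics and continuous separating dictionaries on connected manifolds of dimension at least two, this supremum is below one only under exact projective invariance. Apart from that case, any nontrivial bound on the index in this setting must restrict the sampling distribution. On intervals, nontrivial data-independent bounds exist much more widely. We leave open a structural classification of uniformly consistent scalar dictionaries, as well as the case of complex-valued dictionaries.

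## Appendix A: Basic Geometric and Algebraic Results

We include proofs of two auxiliary results in the form needed above. The first uses the classical Möbius net construction.

**Lemma A.1** *(Local Collineations Are Projective):* Let $\Sigma\subseteq\mathbb{RP}^2$ contain a nondegenerate closed solid triangle. Let $\theta:\Sigma\to\mathbb{RP}^2$ be injective and continuous on that triangle. Suppose that three points are collinear if and only if their images are. Then $\theta$ is the restriction of a projective transformation.

*Proof.* The triangle is the image of a cone generated by three independent vectors. Call an independent triple $(a,b,c)$ in this cone *fixed* if $\theta$ fixes $[a]$, $[b]$, $[c]$, and $[a+b+c]$. After composing $\theta$ with a projective transformation, we may assume that the generators form a fixed triple.

If two distinct lines each contain two fixed points and meet in $\Sigma$, their intersection is fixed. For a fixed triple, this rule shows that $[a+b]$ and $[a+c]$ are fixed. It then applies to $[2a+b+c]$, where the line through $[a]$ and $[a+b+c]$ meets the line through $[a+b]$ and $[a+c]$. Thus $(a,a+b,c)$ is also a fixed triple.

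Consider a nonnegative integer combination of a fixed triple with at least two nonzero coefficients, ordered so that $\alpha\ge\beta>0$. The identity
$$\alpha a+\beta b+\gamma c=(\alpha-\beta)a+\beta(a+b)+\gamma c$$
expresses it in another fixed triple with a smaller coefficient sum. By induction, all rational points of the triangle are fixed. By continuity, the whole triangle is fixed. Finally, each point of $\Sigma$ lies on two distinct lines crossing the interior of the triangle, so it is fixed too. ∎

**Lemma A.2** *(Circuits of Indecomposable Spaces):* Let $\mathcal U$ be a finite-dimensional, indecomposable space of real functions on a set $E$, with no common zero.

(a) Any two distinct points lie on a common circuit.

(b) Let $p\in E$ and $e:E\to\mathbb R$. If $e|_C\in\mathcal U|_C$ for every circuit $C$ containing $p$, then $e\in\mathcal U$.

*Proof.* Let $V(A)\subseteq\mathcal U^*$ be the span of the evaluations at points of $A$. Within any subset of $E$, being equal or lying on a common circuit is an equivalence relation [18, Sec. 4.1]. The finite case suffices here because circuits are finite.

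Every linear relation is a combination of circuit relations, so the spans of the equivalence classes form a direct sum. Also, $\mathcal U^*=V(A)\oplus V(E\setminus A)$ implies $1_A\mathcal U\subseteq\mathcal U$. Hence $E$ is a single class, which proves (a).

For (b), subtract an element of $\mathcal U$ so that $e$ vanishes on a unisolvent set containing $p$. Let $O$ be the zero set of $e$, and let $A$ be the class of $p$ within $O$. Then $\mathcal U^*=V(A)\oplus V(O\setminus A)$.

Suppose that the evaluation at some $y\notin O$ lies outside $V(O\setminus A)$. Some circuit in $O\cup\{y\}$ contains $y$, and it must meet $A$. By transitivity, some circuit in $O\cup\{y\}$ contains both $y$ and $p$. The function $e$ satisfies the linear relation on this circuit, which forces $e(y)=0$. This is a contradiction.

Therefore $V(E\setminus A)=V(O\setminus A)$, and indecomposability gives $A=E$. Hence $e=0$. ∎
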